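# Coupling linear-Gaussian trackers without losing stability

Claude

*Autonomous unpublished manuscript*

**Abstract**

A tracker can be assembled from separately designed motion models by letting them share a latent feature and multiplying their predictions at every frame. We ask which models can be joined in this way without making the filter unstable, and give sharp answers for time-invariant linear-Gaussian models. For a scalar feature there is a barrier at order two. Any number of constant-position and constant-velocity models are stable together at all noise levels. A single kinematic model of higher order, joined to any kinematic partners, makes the filter diverge at some noise levels. If the model spectra decrease monotonically, and no faster than that of $k$-fold integrated noise ($k\ge3$), stability is guaranteed once the observation precision exceeds $(2\cos(\pi/k))^k$ times the total predicted precision. This is the best constant valid for every number of models. For arbitrary dynamics and vector features, we determine exactly which steady-state covariances guarantee stability. In the scalar case, the square roots of the fusion weights must sum to at most one.

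*Keywords:* Probabilistic graphical models; Approximate filtering; Filter stability; Kinematic models

## 1. Introduction

Modular trackers are attractive because their parts can be designed and tested separately. Feedback between the parts puts this advantage at risk, since a loop of well-behaved components need not be well behaved.

The Redundant-State Multi-Chain Model (RSMCM) of Taycher, Fisher and Darrell [15] is a principled way to introduce such feedback. Several Markov chains describe the same latent feature, and each is updated using the image and the predictions of the others. The analysis in [15] covers one step taken from the true previous feature value. In operation, however, each module receives predictions that were partly built from its own earlier output, and the filter treats them as fresh evidence.

In this paper we ask which modules can be placed in this loop safely. The question is not vacuous. Two copies of the constant-acceleration dynamics used in [15] can produce estimates that grow exponentially while the reported variances converge (Section 4.1).

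A useful guarantee should depend on what a designer knows about the modules. We consider two kinds of knowledge, within the time-invariant linear-Gaussian setting. If only the steady-state covariances are known, Theorem 2 gives the exact condition under which they certify stability. If the type of motion model is known and the feature is scalar, much more can be said. Theorem 3 shows that kinematic models are safe at all noise levels precisely when none has order above two. Theorem 4 gives the sharp observation weight needed at each higher order, for models with monotone spectra of bounded slope.

## 2. Related work

The RSMCM filter replaces the joint posterior by the product of its marginals, as in Boyen and Koller [3]. Error bounds for factored filters [3,12,13] rest on mixing assumptions, which integrators such as the constant-velocity model do not satisfy. Networks of filters with overlapping states are developed algorithmically in [17].

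The closest analysis we know is by Pogorelyuk, Rowley and Kasdin [11], who study a block-diagonal Kalman filter for systems coupled through process noise. They prove that its covariances converge, observe that its means may nevertheless be unstable, and prove stability for small coupling. For Gaussian belief propagation on a static graph, there are sufficient conditions such as walk-summability [8] and an exact spectral-radius test for each given model [5]. Our covariance argument is of the monotone type used in [5,11]. Our results on the means differ in that they are sharp over whole classes of dynamics and allow strong coupling.

Covariance intersection [6] discounts the messages being fused and leads to stable distributed filters [1]. We instead determine when the undiscounted product is already safe.

We borrow several ideas from control theory: the spectral factorization associated with a Kalman filter [7], small-gain arguments and their converses [9], Bode's gain–phase formula [2], and common half-plane tests for heterogeneous networks [10]. It is classical that a third-order loop can be destabilized by lowering its gain, and that optimal gains are only guaranteed to tolerate a limited reduction [14]. Barriers at order two also occur in consensus networks [16] and multistep integration [4]. In our problem the gains are not free parameters, because they are all set by coupled Riccati equations. To our knowledge, Theorems 2–4 are new.

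## 3. Developing stability criteria for redundant chains

We consider $n\ge2$ modules that share a feature $F^t\in\mathbb R^d$. Module $i$ and the observation are described by

$$X_i^t=A_iX_i^{t-1}+\xi_i^t,\qquad F^t=C_iX_i^t,\qquad Y^t=F^t+\nu^t,$$

with $\xi_i^t\sim N(0,Q_i)$ and $\nu^t\sim N(0,J^{-1})$. Throughout, $Q_i\succ0$, $J\succ0$, $C_i$ has full row rank, and $(A_i,C_i)$ is detectable. White noise between state and feature is included by adding a state with zero dynamics. Under these assumptions each module alone is a stable Kalman filter.

**Table 1.** Quantities used in this paper

| Symbol | Meaning |
|---|---|
| $m_i,\ \Pi_i$ | Predicted mean and covariance of module $i$ |
| $G_i=C_i\Pi_iC_i^T$ | Covariance of its feature prediction |
| $\hat F,\ P$ | Mean and covariance of the fused feature |
| $R_i=(J+\sum_{j\ne i}G_j^{-1})^{-1}$ | Covariance of the message it receives |
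| $w_i=P/G_i$ | Its fusion weight, when $d=1$ |
| $\zeta$ | Delay variable, equal to $e^{\mathrm i\omega}$ on the unit circle |
| $S_i=C_i(I-\zeta A_i)^{-1}Q_i(I-\zeta A_i)^{-*}C_i^T$ | Its feature spectrum, for $\lvert\zeta\rvert=1$ |

### 3.1. Filtering in the linear-Gaussian model

Algorithm 1 of [15], written for $n$ Gaussian chains, takes the following form.

> **Algorithm 1.** One step of the multi-chain filter
>
> FUSE the predictions: $P^{-1}=J+\sum_iG_i^{-1}$ and $\hat F=P\big(JY+\sum_iG_i^{-1}C_im_i\big)$.
>
> UPDATE and PREDICT each module, with $K_i=\Pi_iC_i^TG_i^{-1}$:
>
> $m_i\leftarrow A_i\big(m_i+K_i(\hat F-C_im_i)\big)$,
>
> $\Pi_i\leftarrow A_i\big(\Pi_i-K_i(G_i-P)K_i^T\big)A_i^T+Q_i$.

The covariances converge (Lemma 1), and from now on they denote their limits. The filter is *stable* if the limiting transition matrix of the means has spectral radius below one. It then forgets its initial means exponentially fast. The filter *diverges* if, in steady state, the response of $\hat F^t$ to a single observation grows exponentially along a subsequence. White observation noise then gives $\hat F^t$ exponentially growing variance, whatever the true motion.

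Define

$$B_i=A_i(I-K_iC_i),\qquad T_i(\zeta)=\zeta C_i(I-\zeta B_i)^{-1}A_iK_i,$$

$$\chi(\zeta)=J+\sum_iG_i^{-1}\big(I-T_i(\zeta)\big).\tag{1}$$

**Lemma 1.** *From any positive definite start, the covariances converge geometrically to a unique fixed point. The filter is stable if and only if $\det\chi$ has no zero in the closed unit disc. It diverges if and only if $\det\chi$ has a zero in the open disc.*

All proofs are in Appendix A.

### 3.2. Certifying stability from the covariances

For $v\in\mathbb C^d$, write $\|v\|_i=(v^*G_i^{-1}v)^{1/2}$.

**Theorem 2.** *Fix positive definite $J,G_1,\dots,G_n$. If*

$$v^*Jv\ \ge\ 2\sum_{i<j}\|v\|_i\|v\|_j\qquad\text{for all }v\in\mathbb C^d,\tag{2}$$

*then every collection of modules with these steady-state covariances is stable. If (2) fails, some collection with exactly these covariances diverges, and every $A_i$ in it can be chosen nilpotent.*

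For a scalar feature, (2) reads

$$\sqrt{w_1}+\dots+\sqrt{w_n}\le1.$$

For two modules, it says that the observation variance is at most half the geometric mean of the two prediction variances. The modules in the converse forget their state completely in finitely many steps, so the failure does not require unstable dynamics.

### 3.3. Analyzing the order of the motion models

Let $d=1$ and $x=|1-e^{\mathrm i\omega}|$. We use two classes of modules, both with $\rho(A)\le1$.

- A module is *kinematic of order* $k\ge1$ if $S=N/x^{2k}$, where $N$ is a strictly positive trigonometric polynomial of degree at most $k$. Orders 1, 2 and 3 contain the constant-position, constant-velocity and constant-acceleration models, with any $Q\succ0$ and with or without white feature noise.
- A module has *roll-off at most* $k$ if $S$ is nonincreasing and $x^{2k}S$ is nondecreasing on $(0,\pi)$. Examples are $S=\sum_{j=0}^kq_jx^{-2j}$ with $q_j\ge0$, and products of $k$ first-order autoregressive spectra with poles in $[0,1]$.

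**Theorem 3.** *Let $d=1$.*

*(a) If each module is kinematic of order at most two, or has roll-off at most two, then the filter is stable for every $n$ and $J$.*

*(b) Suppose all modules are kinematic and at least one has order three or more. Then there are $q_1,\dots,q_n>0$ and $J>0$ for which the filter with process noises $q_iQ_i$ diverges.*

Past the barrier, stability has to be supplied by the observation. The next result says how much weight it needs.

**Theorem 4.** *Let $d=1$, let $k\ge3$ be an integer, and put $c_k=(2\cos(\pi/k))^k$. If every module has roll-off at most $k$ and*

$$J>c_k\sum_iG_i^{-1},\tag{3}$$

*then the filter is stable. For every $\lambda\in(0,c_k)$, there is a divergent collection of identical modules with roll-off at most $k$ and $J=\lambda\sum_iG_i^{-1}$.*

The first values are $c_3=1$, $c_4=4$ and $c_5\approx11.09$. By comparison, for $n$ equally weighted modules condition (2) asks for $J\ge(n-1)\sum_iG_i^{-1}$. Knowing the order thus replaces a requirement that grows with $n$ by one that does not.

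## 4. Applications

We apply the criteria to three common situations. The numbers below come from closed-form expressions.

### 4.1. Constant-acceleration tracking

Take one coordinate of the camera dynamics in Eq. (19) of [15]:

$$A=\begin{pmatrix}1&1&1/2\\0&1&1\\0&0&1\end{pmatrix},\qquad C=(1,0,0),\qquad Q=\operatorname{diag}(q_1,q_2,q_3).$$

Its spectrum is $S=q_1x^{-2}+(q_2-q_3/4)x^{-4}+q_3x^{-6}$, which has roll-off at most three when $q_2\ge q_3/4$. By Theorem 4, any number of such modules are stable if the observation carries more than half of the total weight.

For an explicit failure, take two copies, fix $0<r<2^{-1/3}$, and set

$$q_1=3r^2(1-r)^2,\quad q_2=3r(1-r)^4+\tfrac14(1-r)^6,\quad q_3=(1-r)^6,\quad J=\frac1{r^3}-\frac1{1-r^3}.$$

Then $S+r^3=|1-r\zeta|^6/x^6$. By (A.3) below, the fixed point has $R_i=w_i=r^3$ and $G_i=1-r^3$, and $\chi$ vanishes where

$$\Big(\frac{1-r\zeta}{1-\zeta}\Big)^3=-\frac{r^3}{1-2r^3}.$$

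The fraction in parentheses maps the open disc onto $\operatorname{Re}z>(1+r)/2$. Hence the filter diverges exactly when $r^3/(1-2r^3)>(1+r)^3$.

At $r=0.78$, the observation standard deviation is about three times the predicted one. The estimate oscillates with an amplitude that doubles about every 65 frames.

The structure-from-motion system of [15] pairs this camera model with a lower-order point tracker. It runs in batch mode, which our results do not address. Theorem 3(b) shows that a scalar online version of the pairing has divergent tunings.

### 4.2. Tracking points in several dimensions

A *separable* module has the form $(A_i\otimes I_d,\ C_i\otimes I_d,\ Q_i\otimes\Sigma_i)$, where $(A_i,C_i,Q_i)$ is a scalar-feature module and $\Sigma_i\succ0$. The matrices $\Sigma_i$ and $J$ need not commute.

**Corollary 5.** *Theorem 3(a) and the stability assertion of Theorem 4 hold for separable modules. The class assumptions apply to the scalar factors, and (3) is read in the positive definite order.*

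### 4.3. Choosing noise levels in advance

Conditions (2) and (3) become easier to satisfy as the $G_i$ grow, and $G_i\succeq C_iQ_iC_i^T$. It therefore suffices to check them with $C_iQ_iC_i^T$ in place of $G_i$, without solving a Riccati equation. Either condition can be enforced by adding enough white feature noise to each module. For scalar modules this preserves the roll-off bound.

## 5. Conclusions

We have identified when linear-Gaussian trackers can exchange predictions safely. Covariances alone certify stability exactly under condition (2). Among scalar kinematic models, those of order at most two need no certificate, while higher orders do.

The results concern time-invariant models that share one feature, and they address stability only. We have not treated accuracy, nonlinear likelihoods or hierarchies of features.

## Appendix A. Proofs of the stability theorems

We write $\langle\cdot\rangle$ for the average over the unit circle. We use the Fejér–Riesz theorem in the following form: a trigonometric polynomial with real matrix coefficients that is positive definite on the circle equals $WW^*$, where $W$ is a real polynomial of the same degree, invertible on the closed disc.

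We begin with a single module. The identities below are forms of the usual Kalman spectral factorization [7].

**Lemma 6.** *Run one module alone, in steady state, with observation covariance $R$, so that $P^{-1}=G^{-1}+R^{-1}$. Put $H=I-T$. Then $\rho(B)<1$, and on the closed disc*

$$\|G^{-1/2}TP^{1/2}\|<1,\qquad \det H=\frac{\det(I-\zeta A)}{\det(I-\zeta B)}.\tag{A.1}$$

*The function $g=(I-TPG^{-1})^{-1}H$ is analytic there, with $g(0)=I$. On the circle, away from the poles of $S$,*

$$HSH^*=G-TPT^*,\qquad g(S+R)g^*=G+R.\tag{A.2}$$

**Proof.** The Riccati equation can be written as

$$\Pi-B\Pi B^T=AKPK^TA^T+Q\succ0,$$

so $\rho(B)<1$. Let $E=(I-\zeta B)^{-1}$. On the circle,

$$E(\Pi-B\Pi B^T)E^*=E\Pi+\Pi E^*-\Pi.$$

Since $B\Pi C^T=0$, we have $E\Pi C^T=\Pi C^T$. Multiplying by $C$ and $C^T$ therefore gives

$$G=TPT^*+CEQE^*C^T.$$

The last term is positive definite. The norm bound follows on the circle, and then on the disc by the maximum principle.

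The relation $I-\zeta A=E^{-1}-\zeta AKC$ gives the determinant formula and $CE=HC(I-\zeta A)^{-1}$. This proves the first identity in (A.2).

The norm bound and $P\prec G$ make $I-TPG^{-1}$ invertible. Finally, $PG^{-1}(G+R)=R$ and $RG^{-1}P=R-P$, so

$$(I-TPG^{-1})(G+R)(I-TPG^{-1})^*=G-TPT^*+HRH^*=H(S+R)H^*.\qquad\square$$

**Proof of Lemma 1.** The covariance step is

$$\mathcal R_i(\Pi)=A_i(\Pi_i^{-1}+C_i^TR_i^{-1}C_i)^{-1}A_i^T+Q_i,$$

which is monotone in the tuple $\Pi$. The iterates started at $Q$ increase. Since $R_i\preceq J^{-1}$, they are bounded by those of the stand-alone filters, which are bounded by detectability. They therefore converge to a fixed point $\bar\Pi$.

For $\beta\ge1$ we have $\mathcal R(\beta\Pi)-Q\preceq\beta(\mathcal R(\Pi)-Q)$, and the reverse inequality holds for $0<\beta\le1$. Choose $\epsilon\in(0,1)$ with $Q\succeq\epsilon\bar\Pi$. If $\alpha\bar\Pi\preceq\Pi\preceq\beta\bar\Pi$ with $0<\alpha\le1\le\beta$, then

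$$\big(1-(1-\epsilon)(1-\alpha)\big)\bar\Pi\preceq\mathcal R(\Pi)\preceq\big(1+(1-\epsilon)(\beta-1)\big)\bar\Pi.$$

This proves uniqueness and geometric convergence.

At the fixed point, module $i$ is as in Lemma 6 with $R=R_i$. Conversely, stand-alone solutions that satisfy $R_i^{-1}=J+\sum_{j\ne i}G_j^{-1}$ form the fixed point.

The means obey $m_i\leftarrow B_im_i+A_iK_i\hat F$. Thus $T_i$ is the transfer function from $\hat F$ to $C_im_i$, and $\chi^{-1}J$ is the transfer function from $Y$ to $\hat F$. If $M$ is the transition matrix of the stacked means, the determinant lemma gives

$$\det(I-\zeta M)=\det(P\chi)\prod_i\det(I-\zeta B_i).$$

Both criteria follow, since every $\rho(B_i)<1$. $\square$

The converse in Theorem 2 needs a version, with real coefficients, of the familiar fact that two points of a complex domain lie on an analytic disc.

**Lemma 7.** *Let $\Omega\subset\mathbb C^L$ be open, connected and invariant under conjugation. Let $p,q\in\Omega$, with $p$ real. There is a real polynomial map $Z$ from the closed disc into $\Omega$ with $Z(0)=p$ and $Z(\zeta_0)=q$ for some $|\zeta_0|<1$.*

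**Proof.** Choose a path $\gamma:[-1,1]\to\Omega$ with $\gamma(0)=p$, $\gamma(1)=q$ and $\gamma(-s)=\overline{\gamma(s)}$. By Weierstrass's theorem, it is uniformly approximated by $V(\mathrm is)$ with $V$ a real polynomial map. Adding a small real quadratic, we may arrange that $V(0)=p$ and $V(\mathrm i)=q$.

Then $V$ maps a thin open rectangle around $[-\mathrm i,\mathrm i]$, symmetric about the real axis, into $\Omega$. The Riemann map $\varphi$ onto this rectangle with $\varphi(0)=0$ and $\varphi'(0)>0$ has real coefficients.

For $\varrho<1$ close to one, $V(\varphi(\varrho\zeta))$ is analytic on the closed disc and equals $q$ at a nonreal interior point $\zeta_0$. Truncate its Taylor series, and restore the value at $\zeta_0$ with a small real combination of $\zeta$ and $\zeta^2$. $\square$

**Proof of Theorem 2.** Condition (2) is equivalent to $\sum_i\|v\|_i\le\|P^{-1/2}v\|$ for all $v$. Suppose it holds, and that $v^*\chi(\zeta)=0$ with $v\ne0$ and $|\zeta|\le1$. Then $v^*P^{-1}=\sum_iv^*G_i^{-1}T_i$, so by (A.1)

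$$\|P^{-1/2}v\|\le\sum_i\|v\|_i\,\|G_i^{-1/2}T_iP^{1/2}\|<\sum_i\|v\|_i.$$

This is a contradiction, so the filter is stable.

Now suppose that $\|P^{-1/2}v\|=1<\sum_i\|v\|_i$. We first choose the values of the $T_i$ at one point, and then build modules that attain them.

Choose real $\alpha_i$ with $|\alpha_i|\,\|v\|_i<1$ and $\sum_i\alpha_i\|v\|_i^2=1$. Such choices form a nonempty open part of a hyperplane, so, as $n\ge2$, we may also require $\alpha_i\ne1$. The matrices $T_i^\circ=\alpha_ivv^*P^{-1}$ satisfy

$$v^*\Big(P^{-1}-\sum_iG_i^{-1}T_i^\circ\Big)=0$$

and belong to

$$\mathcal U_i=\{T:\ \|G_i^{-1/2}TP^{1/2}\|<1,\ \det(I-T)\ne0\}.$$

Each $\mathcal U_i$ is a convex open set with a complex hypersurface removed, and so is connected. Apply Lemma 7 to the image of $\prod_i\mathcal U_i$ under $T_i\mapsto(I-T_i)^{-1}$. We obtain real polynomials $Z_i$ such that $T_i=I-Z_i^{-1}$ lies in $\mathcal U_i$ on the closed disc, with $T_i(0)=0$ and $T_i(\zeta_0)=T_i^\circ$.

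Drop the index $i$. The trigonometric polynomial

$$S=Z(G-TPT^*)Z^*=ZGZ^*-(Z-I)P(Z-I)^*$$

is positive definite. For small $\delta>0$, write $S=\delta I+WW^*$ with $W=\sum_{j=0}^LW_j\zeta^j$. Let $A$ be the block upper shift, let $C=(I,0,\dots,0)$, and let $Q$ have blocks

$$Q_{jl}=W_jW_l^T+\frac{\delta}{L+1}\,1_{j=l}\,I.$$

This module has nilpotent $A$, positive definite $Q$ and spectrum $S$.

It remains to check that it realizes $G$ and $T$. Put $R=(P^{-1}-G^{-1})^{-1}$, and form $g$ from $T$ as in Lemma 6. The algebra of that lemma gives $g(S+R)g^*=G+R$. Running the module alone with noise $R$ gives $\tilde g(S+R)\tilde g^*=\tilde G+R$.

Both $g$ and $\tilde g$ are analytic and invertible on the closed disc and equal $I$ at zero. With $U=\tilde gg^{-1}$, we get $U(G+R)=(\tilde G+R)U^{-*}$ on the circle. The left side has no negative Fourier modes and the right side has no positive ones. Hence $U=I$ and $\tilde G=G$. The relation $T(I-PG^{-1}g)=I-g$ then gives $\tilde T=T$.

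By Lemma 1, these modules have the prescribed steady state. Since $\chi(\zeta_0)$ is singular, the filter diverges. $\square$

From here on, $d=1$ and $\rho(A)\le1$. Write $h=1-T$ and $w=P/G=R/(G+R)$. Lemma 6 gives

$$h=\frac{(1-w)g}{1-wg},\qquad |g|^2=\frac{G+R}{S+R}\ \text{ on the circle},\qquad \chi=J+\sum_i\frac{h_i}{G_i}.\tag{A.3}$$

In particular, $w|g|^2<1$ on the closed disc. The rational function $g$ has no zeros in the open disc, and $g(0)=1$. Hence $\langle\log|g|\rangle=0$, the modulus on the circle determines $g$, and $h\ge0$ on $[-1,1]$. For a kinematic module of order $k$, the Fejér–Riesz theorem gives

$$g=\frac{(1-\zeta)^k}{p},\qquad p=\prod_{l=1}^k(1-r_l\zeta),\quad |r_l|<1,\qquad |p|^2=wx^{2k}+\frac N{G+R}.\tag{A.4}$$

**Lemma 8.** *Any weights $w_i>0$ with $w_0=1-\sum_iw_i>0$ can be obtained by rescaling the $Q_i$ and taking $J=w_0$. Then $\chi=w_0+\sum_iw_ih_i$.*

**Proof.** For a module run alone with process noise $qQ$, (A.3) gives

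$$\log(1+G/R)=\langle\log(1+qS/R)\rangle.$$

The right side increases continuously from $0$ to $\infty$ with $q$. Take $R_i=1/(1-w_i)$ and choose $q_i$ so that $G_i=1/w_i$. These solutions form the fixed point, with $P=1$. $\square$

The next lemma compares every module of roll-off at most $k$ with the pure $k$-fold integrator.

**Lemma 9.** *Suppose a module has roll-off at most $k$. At $\zeta=e^{\mathrm i\omega}$ with $0<\omega<\pi$, put $\theta=(\pi-\omega)/2$ and write $\log g=\log|g|-\mathrm i\psi$, using the branch with $\log g(0)=0$. Then $0\le\psi\le k\theta$, and for every $\phi\in(0,\pi/2)$,*

$$\log|g|+\psi\tan\phi\le k\big(\log(2\cos\phi)+\phi\tan\phi\big).\tag{A.5}$$

*In particular, $|g|\le(2\cos(\psi/k))^k$.*

**Proof.** Adding $R$ to $S$ preserves both monotonicity conditions. Thus the slope $\sigma=d\log|g|/d\log x$ lies in $[0,k]$. Regard it as a function of $\tau\in(0,\pi/2)$, where $x=2\cos\tau$. Integrating and using $\langle\log|g|\rangle=0$ gives

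$$\log|g|=\int_0^{\pi/2}\sigma(\tau)\Big(1_{\tau>\theta}-\frac{2\tau}\pi\Big)\tan\tau\,d\tau.$$

Taking harmonic conjugates gives Bode's formula

$$\psi=\frac2\pi\int_0^{\pi/2}\sigma(\tau)\Lambda\tan\tau\,d\tau,\qquad \Lambda=\frac12\log\left|\frac{\sin(\theta+\tau)}{\sin(\theta-\tau)}\right|\ge0.$$

The choice $\sigma\equiv k$ corresponds to $g=(1-\zeta)^k$, for which $|g|=(2\cos\theta)^k$ and $\psi=k\theta$. This proves the bounds on $\psi$.

Put $a=\tan\phi$. The kernel representing $\log|g|+a\psi$ is nonnegative for $\tau>\theta$. Bounding $\sigma$ by $k$ where the kernel is positive, and by $0$ elsewhere, gives

$$\log|g|+a\psi\le k\big[\log(2\cos\theta)+a\theta+D(\theta)\big],\qquad D(\theta)=\frac2\pi\int_0^\theta(\tau-a\Lambda)_+\tan\tau\,d\tau.$$

For $0<\tau<\theta$, differentiation gives

$$\partial_\tau\Lambda=\frac{\sin\theta\cos\theta}{\sin^2\theta-\sin^2\tau},\qquad -\tan\tau\,\partial_\theta\Lambda=\tan\theta\,\partial_\tau\Lambda-1.$$

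So $\Lambda$ is strictly convex in $\tau$, starts at zero with slope $\cot\theta$, and tends to infinity. It follows that $D=0$ for $\theta\le\phi$.

For $\theta>\phi$, the integrand of $D$ is positive exactly on an interval $(0,\tau_0)$, where $a\Lambda(\theta,\tau_0)=\tau_0<\theta$. The boundary term vanishes on differentiating, and

$$D'(\theta)=\frac{2a}\pi\int_0^{\tau_0}(\tan\theta\,\partial_\tau\Lambda-1)\,d\tau=\frac{2\tau_0}\pi(\tan\theta-a)\le\tan\theta-a.$$

The bracket above is continuous and has derivative $a-\tan\theta+D'$, so it is largest at $\theta=\phi$. This is (A.5). The last claim follows by letting $\phi\to\psi/k$. $\square$

**Proof of Theorem 3(a).** At every point of the open upper semicircle, each module has either $\operatorname{Im}g<0$ or $g>0$. For roll-off at most two, this holds because $0\le\psi<\pi$. For a kinematic module of order two, $(1-\zeta)^2=-\zeta x^2$ and (A.4) give

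$$\operatorname{Im}(1/g)=(1-r_1r_2)\sin\omega/x^2>0.$$

The same formula with $r_2=1$ covers order one.

By (A.3), the same alternative holds for $h$. Also $h\ge0$ on $[-1,1]$. Hence, on the boundary of the upper half-disc, $\chi$ does not vanish and $\operatorname{Im}\chi\le0$. An interior zero would be a maximum of $\operatorname{Im}\chi$, forcing $\chi\equiv0$. The lower half-disc follows by conjugation. $\square$

**Proof of Theorem 3(b).** Let module 1 have order $k\ge3$. We make it very smooth and its partners very noisy.

Regard $N_1$ as a Laurent polynomial in $\zeta$. Choose $w_1$ in Lemma 8 so that $q_1N_1(1)/R_1=\eta^{2k}$. As $\eta\to0$, the formula in that lemma shows that $w_1\to1$.

The numbers $r_l$ of (A.4), together with their reciprocals, solve

$$\big(-(1-\zeta)^2/\zeta\big)^k+\eta^{2k}N_1(\zeta)/N_1(1)=0.$$

Under the substitution $\zeta=1-\eta s$, this equation tends to $(-s^2)^k+1=0$. The limit has $2k$ simple roots, of which exactly $k$, say $s_1,\dots,s_k$, have positive real part. Thus $r_l=1-\eta s_l+o(\eta)$. Locally uniformly in $\operatorname{Re}s>0$,

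$$g_1(1-\eta s)\to\frac{s^k}{b(s)},\qquad b(s)=\prod_l(s+s_l),\qquad b(0)=1.$$

Fix $\epsilon\in(0,1)$. Put $w_0=\epsilon(1-w_1)$, and divide the remaining weight equally among the other modules.

For $j\ge2$, (A.4) reads $|p_j|^2=w_jx^{2k_j}+\gamma_jN_j$ with $\gamma_j>0$. Since $\max|p_j|\ge p_j(0)=1$ and $w_j\to0$, eventually $\gamma_j\max N_j\ge1/2$. Thus $|p_j|$ is bounded below uniformly in $\eta$, on the circle and therefore on the disc. It follows that $h_j(1-\eta s)\to0$, and so

$$\frac{\chi(1-\eta s)}{1-w_1}\to\epsilon+\frac{s^k}{b(s)-s^k},$$

locally uniformly where $b(s)\ne s^k$.

For small fixed $\epsilon$, the limit has a zero at $\epsilon^{1/k}(e^{\mathrm i\pi/k}+o(1))$. This zero has positive real part because $k\ge3$. By Hurwitz's theorem, $\chi$ has a zero in the open disc for small $\eta$. $\square$

For Theorem 4 we show that all admissible modules lie in one half-plane, whatever their weights.

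**Lemma 10.** *Let $k\ge3$ be an integer, and put $\phi=\pi/k$, $a=\tan\phi$, $c=c_k$ and $\ell(z)=\operatorname{Re}((1+\mathrm ia)z)$. Every module with roll-off at most $k$ satisfies $\ell(h)\ge-c$ on the upper semicircle.*

**Proof.** By continuity we may assume $0<\omega<\pi$. Write $g=re^{-\mathrm i\psi}$, and put

$$y=r\cos\psi,\qquad u=\pi-\psi,\qquad \mu=wr^2\le1,\qquad f=c+\ell(g)=c-r(\cos u-a\sin u).$$

By (A.5), $r\le ce^{au}$. If $\cos u\le a\sin u$, then $f\ge c\ge1$. Otherwise,

$$f\ge c\big[1-e^{au}(\cos u-a\sin u)\big]=c\sec^2\!\phi\int_0^ue^{as}\sin s\,ds\ge0,\tag{A.6}$$

where the integral is nonnegative for all $u\le\pi$.

Let $\Delta=|1-wg|^2(\ell(h)+c)$. Expanding (A.3) gives

$$\Delta=(1-w)(f-\mu)+cw(1-2y+\mu),\tag{A.7}$$

$$\Delta=(1-w)f+w(c-2cy-r^2)+(1+c)w\mu.\tag{A.8}$$

We show that $\Delta\ge0$ in four ranges of $\psi$.

*Case 1: $0\le\psi\le\pi/2$.* Here $f\ge c+y$ and $0\le y\le r$. Replacing $f$ by $c+y$ in (A.7) gives a lower bound that is affine in $y$. It is nonnegative at $y=0$. At $y=r$ it equals $(1-w)r(1-wr)+c(1-wr)^2$, which is nonnegative because $wr\le\sqrt w<1$.

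*Case 2: $\pi/2\le\psi\le5\pi/6$.* Here $y\le0$, so by (A.7) it suffices to show $f\ge1$. This is immediate if $\cos u\le a\sin u$, which always holds when $k=3$. Otherwise $k\ge4$ and $c\sec^2\phi=4(2\cos\phi)^{k-2}\ge8$. Then (A.6) gives $f\ge8(1-\cos(\pi/6))>1$.

*Case 3: $5\pi/6\le\psi\le4\pi/3$.* By (A.8), it suffices to show $r^2\le c+2cr\cos u$.

- If $\psi\ge\pi$, then $r\le c$ and $\cos u\ge1/2$.
- If $\psi\le\pi$ and $k\ge4$, then $r\le ce^{\pi/6}<\sqrt3\,c\le2c\cos u$.
- If $\psi\le\pi$ and $k=3$, Lemma 9 gives $r\le(2\cos(5\pi/18))^3<2.13$. Hence $r^2\le1+\sqrt3\,r\le1+2r\cos u$.

*Case 4: $\psi\ge4\pi/3$.* It suffices to show $|h|\le c\cos\phi$. We have $r\le ce^{-a\pi/3}$ and $|h|\le(1-w)r/(1-wr)$. The last bound is at most $r$ if $r\le1$. It is at most $r+1$ if $r>1$, because $w\le r^{-2}$.

For $k=3$, we get $|h|\le e^{-\pi/\sqrt3}<1/2$, as required. For $k\ge4$, we have $c\ge2^{k/2}\ge k$ and $a\ge\phi$, so

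$$|h|/c\le e^{-\pi\phi/3}+\phi/\pi\le\cos\phi.$$

The last inequality holds because the left side minus the right is convex on $[0,\pi/4]$, zero at $0$ and negative at $\pi/4$. $\square$

**Proof of Theorem 4.** By Lemma 10 and (3), $\ell(\chi)\ge J-c_k\sum_iG_i^{-1}>0$ on the upper semicircle. On $[-1,1]$ we have $\ell(\chi)\ge J$. The harmonic function $\ell(\chi)$ is therefore positive on the closed upper half-disc. By conjugation, $\chi$ has no zero in the closed disc.

For sharpness, let $A$ be the $k\times k$ Jordan block with eigenvalue one, and let $C=(1,0,\dots,0)$ and $Q=\operatorname{diag}(\delta,\dots,\delta,1)$. Then

$$S=x^{-2k}+\delta\sum_{j=1}^{k-1}x^{-2j},$$

so the module is kinematic of order $k$ and has roll-off at most $k$. Use Lemma 8 to give each of $n$ copies the weight $w=1/(n(1+\lambda))$. Then $J=\lambda\sum_iG_i^{-1}$ and $\chi=(\lambda+h)/(1+\lambda)$.

Let $n\to\infty$ and $\delta\to0$. In (A.4), $|p|^2=wx^{2k}+\gamma(1+O(\delta))$ for a constant $\gamma$. The condition $\langle\log|p|\rangle=0$ forces $\gamma\to1$. Since $p(0)=1$, Parseval's identity gives $p\to1$, and so $h\to(1-\zeta)^k$ uniformly on the disc.

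The function $\lambda+(1-\zeta)^k$ vanishes at $1-\lambda^{1/k}e^{\mathrm i\pi/k}$. This point lies in the open disc exactly when $\lambda<c_k$, and Hurwitz's theorem completes the proof. $\square$

**Proof of Corollary 5.** Choose $L_i$ with $\Sigma_i=L_iL_i^T$ and $L_i^{-1}R_iL_i^{-T}$ diagonal. In these coordinates, the Riccati equation of module $i$ splits into $d$ scalar-feature equations. Hence

$$G_i^{-1}(I-T_i)=L_i^{-T}\operatorname{diag}_j(h_{ij}/G_{ij})L_i^{-1}.$$

For any nonzero $v\in\mathbb C^d$, it follows that

$$v^*\chi v=v^*Jv+\sum_{i,j}\gamma_{ij}h_{ij},\qquad \gamma_{ij}\ge0,\qquad \sum_j\gamma_{ij}=v^*G_i^{-1}v.$$

The scalar proofs show that this function has no zero in the closed disc. Thus $\chi$ is invertible there. $\square$
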